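\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Pref}{\bpi_{\mathrm{ref}}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\m}{\bm{m}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{How Pairwise Odds Govern Iterative Alignment:\\ Short Proofs of Stability and Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

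\begin{document}
\maketitle

\begin{abstract}
When a language model is aligned in rounds, each policy influences both the comparison data and the reference policy of its successor. Chen, He, Jordan and Yao analyze this loop for Identity Preference Optimization. They show that it converges when the feedback is weak, and that it can collapse onto the best response when preferences are strongly transitive. We give short, self-contained proofs of both theorems by following the odds between two responses. For stability, the inequality $s(1-s)\le 1/4$ replaces the spectral analysis of softmax, and yields a weaker hypothesis that does not deteriorate with the number of responses. For collapse, majorization is replaced by the observation that every summand of the entropy eventually decreases. The original collapse statement needs two corrections. We show that neither can be omitted, and prove the corrected statement with a better exponent. A separate argument enlarges the stable region further.
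\end{abstract}

\section{Introduction}
\label{sec:intro}

Large language models are often aligned with human preferences over many rounds. The deployed model writes some of the responses that annotators compare \citep{calandriello2024}, and the reference policy used for regularization is moved toward that model as well \citep{gorbatovski2024}. It is therefore important to know whether such a loop settles, and how much diversity survives if it does.

\citet{chen2026} answer both questions for Identity Preference Optimization (IPO). Their main result on the loop consists of two theorems. The \emph{stability theorem} (their Section~4.1) gives global convergence for arbitrary preferences under a spectral or a sparsity condition. The \emph{collapse theorem} (their Section~4.2) shows that strongly transitive preferences concentrate the policy on the best response.

In this work, we prove both theorems from the update rule for pairwise odds. The only result quoted in these proofs is Banach's fixed-point theorem. Table~\ref{tab:compare} lists what has been removed. We obtain the stability theorem under a weaker hypothesis, which covers the spectral and the sparse case at once (Section~\ref{sec:stability}).

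\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.23\linewidth}p{0.38\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{chen2026} & This paper\\
\midrule
Contraction estimate & Softmax Jacobian, a variance bound for its norm, mean value inequality & $s(1-s)\le 1/4$\\[3pt]
Sparse preferences & A separate proposition, based on $\|M\|_2^2\le\|M\|_1\|M\|_\infty$ & A bound on four entries\\[3pt]
Mass of the winner & Three lemmas on adjacent ratios & Odds against the winner\\[3pt]
Decrease of entropy & Majorization under exponential tilting, strict Schur-concavity & Each summand decreases\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proofs and their replacements.}
\label{tab:compare}
\end{table}

We then consider collapse (Section~\ref{sec:collapse}). Read literally, the original statement is false in two situations: when the reference policy gives the best response too little mass, and when sampling is fully on-policy and the two best responses are tied. We prove a bound that is valid for every reference policy and recovers the original bound in the large-parameter regime for which it was announced. We also show that the tie is the only exception to full collapse.

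Finally, we show that the skew-symmetry of preferences gives convergence in a still larger region (Section~\ref{sec:disc}). This complement is not used in the two main proofs, which are in Appendix~\ref{app:main}. We do not revisit the one-shot results of \citet{chen2026}, their instability example, or their analysis of Direct Preference Optimization.

\subsection{Related work}

\noindent\textbf{Iterative preference optimization.}
IPO and its closed-form optimum are due to \citet{azar2024}. The dynamics studied here and the two theorems are due to \citet{chen2026}. Their proofs already use Banach's theorem, a recursion for log-ratios and a geometric series. We keep these three ideas, but rely on none of their lemmas.

\noindent\textbf{Contraction of logit maps.}
\citet{wang2026} gives spectral conditions for the contraction of affine logit maps. We instead use Hilbert's projective metric, whose role in fixed-point arguments goes back to \citet{birkhoff1957}. The closest precedent is \citet{vojnovic2026}, who uses the oscillation form of the softmax Lipschitz bound to obtain temperature thresholds for preference dynamics on networks. \citet{zhao2025} apply the same metric to curated retraining. Our inequality~\eqref{eq:quarter} is known: it is that Lipschitz bound, and \citet{cohen2023} prove a sharp nonlinear version. We derive it in one line, by the reduction to two outcomes familiar from the proof of Pinsker's inequality. What we add is the observation that this scalar estimate suffices for the whole stability theorem, with no loss in the constants.

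\noindent\textbf{Elimination of dominated strategies.}
Tracking the ratio of two probabilities is the classical way to show that a dominated strategy dies out \citep{hofbauer1996,viossat2011}. \citet{ferbach2024} prove a related concentration result for generative models retrained on curated data. We use such ratios to control the entropy as well as the limit.

\noindent\textbf{Regularized self-play.}
The update is a form of magnetic mirror descent \citep{sokota2023}, and related methods are analyzed in KL divergence by \citet{munos2023} and \citet{nan2026}. In the notation below, the step-size condition of \citet{sokota2023} reads $(\beta\lambda\max_{i,j}|A_{ij}|)^2\le\alpha(1-\alpha)$. It degenerates as $\alpha\to0$, so it does not imply the stability theorem. Section~\ref{sec:disc} covers both regimes. The potential used there is adapted from the Lyapunov function for stochastic fictitious play in zero-sum games \citep{hofbauer2002}; see \citet{zhao2023} for a related analysis in discrete time.

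\section{Preliminaries}
\label{sec:prelim}

We use the model of \citet{chen2026}. There are $K\ge2$ responses, and $\Delta_K^\circ$ is the set of probability vectors on them with full support. The model has three ingredients.
\begin{itemize}
\item A \emph{preference matrix} $P\in[0,1]^{K\times K}$ satisfies $P_{ij}+P_{ji}=1$ for all $i,j$. Its $i$-th row is $P_i$. The matrix $A:=P-\frac12\one\one^\top$ is skew-symmetric, with entries in $[-\frac12,\frac12]$.
\item A \emph{reference policy} $\Pref$, an \emph{off-policy sampler} $\bpi_0$ and an \emph{initial policy} $\bpi_1$ are arbitrary elements of $\Delta_K^\circ$.
\item The \emph{parameters} are an inverse temperature $\beta>0$ and weights $\alpha,\lambda\in[0,1]$. The current policy has weight $\alpha$ in the next reference and weight $\lambda$ in the next sampler.
\end{itemize}

\begin{definition}
The \emph{mixed reference/sampling IPO (MRS-IPO) dynamics} is $\bpi_{t+1}=F(\bpi_t)$ for $t\ge1$, where $F:\Delta_K^\circ\to\Delta_K^\circ$ is given by
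\[
F(\p)_i\ \propto\ p_i^{\alpha}\,\pi_{\mathrm{ref},i}^{1-\alpha}\,\exp\big(\beta\ip{P_i}{\bmu(\p)}\big),
\qquad \bmu(\p):=\lambda\p+(1-\lambda)\bpi_0 .
\]
\end{definition}

We write $H(\p)=-\sum_ip_i\log p_i$ for entropy, $\TV(\p,\q)=\frac12\|\p-\q\|_1$ for total variation, and $\osc(\x)=\max_ix_i-\min_ix_i$. The standard basis vectors are $\e_1,\dots,\e_K$.

\subsection{MRS-IPO as a recursion on odds}

Let $\ell_{ij}(\p):=\log(p_i/p_j)$. The normalizing constant of $F$ cancels in a ratio, so
\begin{equation}
\label{eq:odds}
\ell_{ij}(F(\p))=\alpha\,\ell_{ij}(\p)+(1-\alpha)\,\ell_{ij}(\Pref)+\beta\ip{P_i-P_j}{\bmu(\p)} .
\end{equation}
We measure the distance between two policies by their largest disagreement in log-odds,
\[
D(\p,\q):=\max_{i,j}\big(\ell_{ij}(\p)-\ell_{ij}(\q)\big)=\osc(\log\p-\log\q).
\]
This is Hilbert's projective metric. It is complete, because $\p\mapsto\log\p$ is an isometry from $\Delta_K^\circ$ onto the finite-dimensional normed space $(\mathbb R^K/\mathbb R\one,\osc)$.

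\section{Odds Determine the Long-Run Behavior}
\label{sec:results}

We use \eqref{eq:odds} in two ways. Comparing it at two policies gives stability, and following it along one trajectory gives collapse.

\subsection{Weak feedback contracts the odds}
\label{sec:stability}

Moving sampling mass from response $l$ to response $k$ changes the advantage of $i$ over $j$ at a rate that involves only four entries of $P$. We record the largest such rate and the resulting strength of the feedback:
\begin{equation}
\label{eq:gamma}
\Gamma:=\max_{i,j}\osc(P_i-P_j)=\max_{i,j,k,l}(\e_i-\e_j)^\top A(\e_k-\e_l),
\qquad L:=\frac{\beta\lambda\Gamma}{4}.
\end{equation}

\begin{restatable}[Stability]{theorem}{thmstability}
\label{thm:stability}
Let $P$ be any preference matrix. If $\alpha+L<1$, then $F$ has a unique fixed point $\bpi^\star\in\Delta_K^\circ$, and $\bpi_t\to\bpi^\star$ geometrically from every $\bpi_1\in\Delta_K^\circ$. Each of the following conditions implies $\alpha+L<1$:
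\begin{enumerate}
\item[(a)] $\alpha+\frac{\beta\lambda}{2}\|A\|_2<1$;
\item[(b)] $\alpha+\frac{\beta\lambda d}{4}<1$, where no row of $A$ has more than $d$ nonzero entries;
\item[(c)] $\alpha+\frac{\beta\lambda}{2}<1$.
\end{enumerate}
\end{restatable}

Cases (a) and (b) are exactly the stability theorem of \citet{chen2026}. Case (c) requires no knowledge of $P$ or $K$. This matters for large response sets, since $\|A\|_2$ can grow linearly in $K$, as it does when $P_{ij}=1$ for all $i<j$. The proof is in Appendix~\ref{app:stability}.

\subsection{Strong transitivity drives down the odds against the winner}
\label{sec:collapse}

We next consider preferences that agree with the ranking $1,2,\dots,K$.

\begin{definition}
A preference matrix is \emph{strongly transitive} (ST) if $P_{ij}\ge\frac12$ for $i<j$, and $P_{ik}\ge\max\{P_{ij},P_{jk}\}$ for $i<j<k$. It is \emph{strictly strongly transitive} (SST) if, in addition, each $i<K$ has a column $k$ with $P_{ik}>P_{i+1,k}$.
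\end{definition}

The rows of an ST matrix decrease entrywise:
\begin{equation}
\label{eq:rows}
P_1\ge P_2\ge\dots\ge P_K .
\end{equation}
Indeed, let $i<j$. For $k>j$, the inequality $P_{ik}\ge P_{jk}$ is part of the definition. For $k<i$, it is equivalent to $P_{kj}\ge P_{ki}$. For $i\le k\le j$, we have $P_{ik}\ge\frac12\ge P_{jk}$. Now set
\[
\delta:=(1-\lambda)\min_{i<K}\ip{P_i-P_{i+1}}{\bpi_0},
\qquad
C:=\max_i\frac{\pi_{\mathrm{ref},i}}{\pi_{\mathrm{ref},1}} .
\]
The gap $\delta$ is the one used by \citet{chen2026}. It is positive when $P$ is SST and $\lambda<1$.

\begin{restatable}[Collapse]{theorem}{thmcollapse}
\label{thm:collapse}
Let $P$ be SST.
\begin{enumerate}
\item[(i)] Suppose $\alpha,\lambda<1$, and put $\kappa:=\beta\delta/(1-\alpha)$. Then, for all sufficiently large $t$,
\[
\pi_{t,1}\ \ge\ 1-\frac{C}{e^{\kappa}-1}.
\]
\item[(ii)] Suppose $\alpha=1$, and either $\lambda<1$ or $P_{12}>\frac12$. Then $\bpi_t\to\e_1$ and $H(\bpi_t)\to0$, and $H(\bpi_{t+1})<H(\bpi_t)$ for all sufficiently large $t$.
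\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:collapse}. In place of (i), \citet{chen2026} state the bound
\begin{equation}
\label{eq:original}
\pi_{t,1}\ \ge\ 1-\frac{1}{e^{\lambda\kappa/2}-1},
\end{equation}
which has content only for $\lambda>0$. Since $e^\kappa-1=(e^{\kappa/2}+1)(e^{\kappa/2}-1)$, part (i) implies \eqref{eq:original} whenever $C\le1+e^{\kappa/2}$. This covers all parameter values if response $1$ is a most likely response under $\Pref$, as it is for the uniform reference. It also covers \emph{every} reference policy once $\kappa\ge2\log C$. In particular it covers the regime of large $\beta\lambda/(1-\alpha)$ named in the original statement, provided that ``large'' may depend on $C$ and $\delta$. The exponent in (i) is better by a factor $2/\lambda$, and shows that concentration occurs even with no on-policy sampling.

The original statement places no restriction on $\Pref$ in \eqref{eq:original}. It also places none on $\lambda$ in (ii), although its proof assumes $\lambda<1$. The next result shows that neither claim holds in that generality.

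\begin{restatable}[Both corrections are needed]{proposition}{propnecessary}
\label{prop:necessary}
Let $P$ be SST.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $\limsup_t\pi_{t,1}\le e^{\beta/(1-\alpha)}\,\pi_{\mathrm{ref},1}/\pi_{\mathrm{ref},2}$. Hence no positive eventual lower bound on $\pi_{t,1}$ is uniform in $\Pref$.
\item[(ii)] If $\alpha=\lambda=1$ and $P_{12}=\frac12$, then $\pi_{t,2}/\pi_{t,1}$ has a positive limit. Hence $\bpi_t\not\to\e_1$.
\end{enumerate}
\end{restatable}

For a concrete failure of \eqref{eq:original}, take $K=2$, $P_{12}=\frac34$, $\alpha=0$, $\lambda=\frac12$, $\beta=32\log5$ and $\Pref\propto(1,5^8)$. Then $P_1-P_2=(\frac14,\frac14)$ and $\delta=\frac18$, so \eqref{eq:original} asserts $\pi_{t,1}\ge\frac34$. But \eqref{eq:odds} gives $\pi_{t,1}=\frac12$ for all $t\ge2$. An SST matrix with the tie in (ii) is given by $K=3$, $P_{12}=\frac12$, $P_{23}=\frac23$ and $P_{13}=\frac34$.

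\subsection{Skew-symmetry widens the stable region}
\label{sec:disc}

The contraction behind Theorem~\ref{thm:stability} does not use the identity $\y^\top A\y=0$. Using it, at the price of two standard entropy inequalities, enlarges the triangle $\alpha+L<1$ to a quarter disc. The idea is to compare the policy with its own running average (Appendix~\ref{app:disc}).

\begin{restatable}{proposition}{propdisc}
\label{prop:disc}
Let $P$ be any preference matrix. If $\alpha^2+L^2<1$, then $F$ has a unique fixed point in $\Delta_K^\circ$, and $\bpi_t$ converges to it from every $\bpi_1\in\Delta_K^\circ$.
\end{restatable}

This condition has the right dependence on $\alpha$. Consider the cycle $P_{12}=P_{23}=P_{31}=\frac12+a$ on three responses, with $0<a<\frac12$ and uniform $\Pref$ and $\bpi_0$. Here $\Gamma=3a$, so we obtain global convergence when $\alpha^2+\frac9{16}(a\beta\lambda)^2<1$. \citet{chen2026} show that the fixed point is unstable when $\alpha^2+\frac13(a\beta\lambda)^2>1$. For every $\alpha<1$, the two thresholds for $\beta\lambda$ differ by the factor $3\sqrt3/4<1.3$.

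\section{Conclusions}

Stability and collapse of iterative IPO both follow from scalar estimates on pairwise odds. These estimates also clarify the role of the design choices. Stability can be guaranteed without regard to the number of responses, while the reference policy keeps its influence on concentration whenever $\alpha<1$. A question we leave open is the largest constant $c$ for which $L<c\sqrt{1-\alpha^2}$ guarantees global convergence for all preferences. Section~\ref{sec:disc} places it between $1$ and $3\sqrt3/4$.

\appendix

\section{Proofs of the Main Theorems}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:stability}

\thmstability*

\begin{proof}
Take $\p\ne\q$ in $\Delta_K^\circ$. Let $u$ and $v$ be the masses that $\p$ and $\q$ give to $\{k:p_k>q_k\}$, so that $0<v<u<1$ and $\TV(\p,\q)=u-v$. Since $u/v\le\max_kp_k/q_k$ and $(1-u)/(1-v)\ge\min_kp_k/q_k$,
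\begin{equation}
\label{eq:quarter}
D(\p,\q)\ \ge\ \log\frac uv-\log\frac{1-u}{1-v}\ =\ \int_v^u\frac{ds}{s(1-s)}\ \ge\ 4\,\TV(\p,\q).
\end{equation}
The positive and negative parts of $\p-\q$ both have mass $\TV(\p,\q)$, so for all $i,j$,
\begin{equation}
\label{eq:transport}
\ip{P_i-P_j}{\p-\q}\ \le\ \osc(P_i-P_j)\,\TV(\p,\q)\ \le\ \Gamma\,\TV(\p,\q).
\end{equation}
Subtracting \eqref{eq:odds} at $\q$ from \eqref{eq:odds} at $\p$ now gives
\[
D(F(\p),F(\q))\ \le\ \alpha D(\p,\q)+\beta\lambda\Gamma\,\TV(\p,\q)\ \le\ (\alpha+L)\,D(\p,\q).
\]
By Banach's theorem, $F$ has a unique fixed point, and every trajectory converges to it geometrically in $D$. By \eqref{eq:quarter}, the same holds in total variation.

It remains to bound $\Gamma$ using \eqref{eq:gamma}. The vectors $\e_i-\e_j$ and $\e_k-\e_l$ have length at most $\sqrt2$, so $\Gamma\le2\|A\|_2$. This gives (a). For $k\ne l$, each of the rows $i$ and $j$ contributes at most $\min\{d,2\}$ nonzero terms to $A_{ik}-A_{il}-A_{jk}+A_{jl}$, and each term has size at most $\frac12$. So $\Gamma\le\min\{d,2\}$, which gives (b) and (c).
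\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

\thmcollapse*

\begin{proof}
For $i\ge2$, let $r_{t,i}:=\pi_{t,i}/\pi_{t,1}$ and $g_{t,i}:=\ip{P_1-P_i}{\bmu(\bpi_t)}$. Then $\pi_{t,i}\le r_{t,i}$, and \eqref{eq:odds} reads
\begin{equation}
\label{eq:winner}
r_{t+1,i}=r_{t,i}^{\alpha}\,\Big(\frac{\pi_{\mathrm{ref},i}}{\pi_{\mathrm{ref},1}}\Big)^{1-\alpha}e^{-\beta g_{t,i}} .
\end{equation}

(i) By \eqref{eq:rows} and $\bmu(\bpi_t)\ge(1-\lambda)\bpi_0$, we have $g_{t,i}\ge(i-1)\delta$. So $z_t:=\log(r_{t,i}/C)+(i-1)\kappa$ satisfies $z_{t+1}\le\alpha z_t$, and $\limsup_tz_t\le0$. Therefore
\[
\limsup_t\,(1-\pi_{t,1})\ \le\ \sum_{i=2}^K\limsup_t r_{t,i}\ \le\ C\sum_{i=2}^Ke^{-(i-1)\kappa}\ <\ \frac{C}{e^\kappa-1}.
\]
The last inequality is strict, so the bound holds for all large $t$.

(ii) Now $r_{t+1,i}=r_{t,i}e^{-\beta g_{t,i}}$ with $g_{t,i}\ge0$, so $\pi_{t,1}=1/(1+\sum_{i\ge2}r_{t,i})$ is nondecreasing. Using \eqref{eq:rows} and $P_{11}-P_{21}=P_{12}-\frac12$, we get
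\[
g_{t,i}\ \ge\ g_{t,2}\ \ge\ \delta+\lambda\,\pi_{1,1}\big(P_{12}-\tfrac12\big)\ =:\ \gamma ,
\]
and $\gamma>0$ by hypothesis. Thus every $r_{t,i}$ tends to $0$, so $\bpi_t\to\e_1$ and $H(\bpi_t)\to0$.

Once $\pi_{t,1}>\max\{e^{-\beta\gamma},\,1-1/e\}$, every $i\ge2$ satisfies
\[
\pi_{t+1,i}\ \le\ r_{t+1,i}\ \le\ \frac{e^{-\beta\gamma}}{\pi_{t,1}}\,\pi_{t,i}\ <\ \pi_{t,i}\ <\ \frac1e ,
\]
and consequently $\pi_{t+1,1}>\pi_{t,1}>1/e$. The function $-s\log s$ is strictly increasing below $1/e$ and strictly decreasing above it. So every summand of the entropy strictly decreases.
\end{proof}

\paragraph{Remark.}
\citet[Appendix~C.3]{chen2026} also consider ST matrices for which only $P_1\ne P_2$ is assumed. The same proof applies with $\delta_1:=(1-\lambda)\ip{P_1-P_2}{\bpi_0}$. In (ii), replace $\delta$ by $\delta_1$. In (i), use $g_{t,i}\ge\delta_1$ to get $\limsup_t\sum_{i\ge2}r_{t,i}\le B:=C(K-1)e^{-\beta\delta_1/(1-\alpha)}$. Then $\liminf_t\pi_{t,1}\ge1/(1+B)>1-B$.

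\section{Proofs of the Complementary Results}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\propnecessary*

\begin{proof}
We keep the notation of \eqref{eq:winner}.

(i) Since $g_{t,2}\le1$, the sequence $z_t:=\log r_{t,2}-\ell_{21}(\Pref)+\beta/(1-\alpha)$ satisfies $z_{t+1}\ge\alpha z_t$. So $\liminf_tz_t\ge0$, and the claim follows from $\pi_{t,1}\le1/r_{t,2}$.

(ii) Because $P_{21}=\frac12$, all entries of $P_2$ are at least $\frac12$. So every column $k$ with $P_{1k}>P_{2k}$ has $P_{1k}>\frac12$. As before, $\pi_{t,1}$ is nondecreasing. For such $k$ we thus have $g_{t,k}\ge\pi_{1,1}(P_{1k}-\frac12)>0$, and $\pi_{t,k}\le r_{t,k}$ decays geometrically. Hence $g_{t,2}=\sum_k(P_{1k}-P_{2k})\pi_{t,k}$ is summable in $t$, and $r_{t,2}\to r_{1,2}\exp(-\beta\sum_{n\ge1}g_{n,2})>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disc}}
\label{app:disc}

\propdisc*

Write $\KL(\p\|\q)=\sum_ip_i\log(p_i/q_i)$. We use Pinsker's inequality, $\KL(\p\|\q)\ge2\,\TV(\p,\q)^2$ \citep{cover2006}, and Hoeffding's lemma, $\log\sum_ip_ie^{x_i}\le\ip{\p}{\x}+\osc(\x)^2/8$ \citep{hoeffding1963}. With $\x=\log\q-\log\p$, the latter gives $\KL(\p\|\q)\le D(\p,\q)^2/8$.

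\begin{proof}
Note that $\alpha<1$. Write $\equiv$ for equality up to a multiple of $\one$. Two fixed points $\p,\q$ satisfy $(1-\alpha)(\log\p-\log\q)\equiv\beta\lambda A(\p-\q)$. Pairing with $\p-\q$ gives $\sum_i(p_i-q_i)(\log p_i-\log q_i)=0$, so $\p=\q$. By \eqref{eq:odds}, the log-odds along a trajectory are bounded, so the trajectory stays in a compact subset of $\Delta_K^\circ$. It therefore suffices to show that $D(\bpi_{t+1},\bpi_t)\to0$, since every limit point is then a fixed point.

Define the running average by $\m_1:=\bpi_1$ and $\m_{t+1}:=\alpha\m_t+(1-\alpha)\bpi_t$, and put
\[
\x_t:=\log\bpi_{t+1}-\log\bpi_t,\quad
\y_t:=\bpi_t-\m_t,\quad
\tau_t:=\TV(\m_t,\bpi_t),\quad
V_t:=\KL(\m_t\|\bpi_t).
\]
We have $\x_{t+1}\equiv\alpha\x_t+\beta\lambda A(\bpi_{t+1}-\bpi_t)$ and $\y_{t+1}=\alpha\y_t+(\bpi_{t+1}-\bpi_t)$. Since $\y_1=\bm0$, induction gives $\x_t\equiv\beta\lambda A\y_t+\alpha^{t-1}\x_1$ for $t\ge2$. By skew-symmetry and \eqref{eq:transport}, as $t\to\infty$,
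\begin{equation}
\label{eq:step}
\ip{\y_t}{\x_t}=o(1),\qquad D(\bpi_{t+1},\bpi_t)=\osc(\x_t)\le4L\tau_t+o(1).
\end{equation}
Since $\m_{t+1}=\bpi_t-\alpha\y_t$,
\[
V_{t+1}=\KL(\m_{t+1}\|\bpi_t)+\KL(\bpi_t\|\bpi_{t+1})+\alpha\ip{\y_t}{\x_t}.
\]
By Hoeffding's lemma and \eqref{eq:step}, the last two terms sum to at most $2L^2\tau_t^2+o(1)$. For the first term, expanding the logarithms gives
\[
\KL(\m_{t+1}\|\bpi_t)=\alpha V_t-\alpha\KL(\m_t\|\m_{t+1})-(1-\alpha)\KL(\bpi_t\|\m_{t+1}).
\]
Here $\TV(\m_t,\m_{t+1})=(1-\alpha)\tau_t$ and $\TV(\bpi_t,\m_{t+1})=\alpha\tau_t$, so Pinsker's inequality bounds the right side by $\alpha V_t-2\alpha(1-\alpha)\tau_t^2$. Using $0\le2\tau_t^2\le V_t$, we conclude that
\[
V_{t+1}\ \le\ \alpha V_t+2\big(L^2-\alpha(1-\alpha)\big)\tau_t^2+o(1)\ \le\ \max\{\alpha,\ \alpha^2+L^2\}\,V_t+o(1).
\]
The factor is less than $1$, so $V_t\to0$. Hence $\tau_t\to0$, and \eqref{eq:step} gives $D(\bpi_{t+1},\bpi_t)\to0$.
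\end{proof}

\end{document}
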